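\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\Rad}{\widehat{\mathfrak R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Brownian Heads without Quadratic Chaos:\\
Half-Space Sums and Sharp Constants for Same-Sample Selection}
\author{Claude}
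\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one sample is used both to choose a representation and to fit a predictor
on it, a complexity bound has to cover every candidate representation. For
predictors in additive or L\'evy--Brownian RKHS balls, Mohammadigohari and
M\"ucke bound the resulting empirical Rademacher complexity through threshold
traces. Their proof uses a quadratic Rademacher chaos and the Banach-valued
Kahane--Khintchine inequality. We give a short, self-contained proof that needs
neither and treats both kernels at once. For each fixed sign vector, the
squared RKHS norm is an integral of squared threshold sums, so it is at most
the largest such square times the measure of the nonempty thresholds. This
proves the theorem in full, shows that its activation-mass term can be deleted,
and gives the optimal constants, $1$ and $2$, in its selection term. The same
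integral identity shortens the proof of the sharp bounds for a fixed
representation.
\end{abstract}

\section{Introduction and Related Work}

Many predictors first map an input to a feature vector $z(x)\in\R^m$ and then
apply a head to that vector. If the training sample also chooses $z$ from a
family $\cZ$, the Rademacher complexity \citep{BM} involves a supremum over
both the head and $\cZ$. For heads in a ball of a reproducing kernel Hilbert
space (RKHS), the first supremum is a Hilbert norm. The problem is to control
the second.

\citet{MM} do this for \emph{Brownian heads}, whose kernel is induced by the
$\ell_1$ or $\ell_2$ distance. Their main result, Theorem~3.2 of that paper,
bounds the complexity in terms of the size of the features and the subsets of
the sample cut out by thresholding them. Their proof passes to a second moment
by Jensen's inequality and splits the Gram form into its diagonal and a
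quadratic chaos. It expands the chaos over thresholds, bounds it by a second
moment of threshold sums, and returns to a first moment by the
Kahane--Khintchine inequality in $\ell_\infty$. The two kernels are handled in
separate arguments.

We leave the diagonal in place. The whole Gram form is then an integral of
squares, which can be bounded for each sign vector separately. Taking the
square root \emph{before} the expectation gives the first moment that the
theorem asks for, so no moments of suprema have to be compared.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the selection theorem under its original hypotheses, in a
stronger form and without quoting any external result; see
Theorem~\ref{thm:main}. The complete argument is in
Appendices~\ref{pf:identity}, \ref{pf:walk} and~\ref{pf:main}.
\item We show that the resulting constants in the selection term are optimal
for both kernels; see Proposition~\ref{prop:sharp}.
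\item We recover the other two theorems of \citet{MM}. The
fixed-representation bounds receive a shorter proof
(Theorem~\ref{thm:fixed}). The finite-trace and VC rates follow by the original
route (Corollary~\ref{cor:rates}).
\end{itemize}

\paragraph{Related work.}
\textbf{Brownian and learned kernels.}
The setting and the three theorems are due to \citet{MM}, and theirs is the
only earlier proof of the selection theorem that we know. Two of its
ingredients remain here, and we prove both: the threshold representation of the
kernels, and the estimate of activation mass by the size of the largest trace.
\citet{FB} study Brownian kernels over learned projections. \citet{VBKL} uses
quadratic chaos and threshold traces for scalar representations.
\citet{Cov} expresses Brownian Gram matrices through integrated threshold
vectors in order to dominate them by a common covariance. Bounding the
quadratic form of a kernel mixture by that of its largest component is a
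familiar step in multiple kernel learning \citep{CMR}.

\noindent\textbf{Half-space discrepancy.}
The representation of L\'evy's Brownian covariance by a measure on half-spaces
goes back to \citet{Chentsov}; see also \citet{Noda}. The idea of comparing a
mean square over half-spaces with the corresponding maximum is also known.
\citet{Alexander} uses it to prove discrepancy lower bounds, and
\citet[Proposition~1 and Theorem~3]{GJPS} use it to bound the energy distance
by the largest half-space discrepancy. Our observation is that this comparison,
applied to the signed sample, is already uniform over representations and
replaces the entire chaos argument.

\paragraph{Notation.}
Throughout, $S=(x_i)_{i=1}^n$ is a fixed sample in $\cX$, $B>0$, and
$q\in\{1,2\}$. The vector $\eps$ is uniform on $\{-1,+1\}^n$, and
$\eps(T)=\sum_{i\in T}\eps_i$ for $T\subseteq[n]=\{1,\dots,n\}$. We write
$\alpha_+=\max\{\alpha,0\}$, $\alpha\wedge\beta=\min\{\alpha,\beta\}$,
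$c_0=\sqrt{\pi/2}$, and $G\sim\mathcal N(0,I_m)$. The coordinate vectors of
$\R^m$ are $e_1,\dots,e_m$, and $\lesssim$ hides a universal constant.

\section{Half-Space Geometry and the Fixed-Representation Case}

We begin with the two elementary facts on which the note rests. The Brownian
kernels on $\R^m$ are
\[
 K_q(u,v)=\tfrac12\bigl(\|u\|_q+\|v\|_q-\|u-v\|_q\bigr).
\]
Let $\cH_q$ be the RKHS of $K_q$, with norm $\|\cdot\|$ and feature map
$\Phi_q(u)=K_q(\cdot,u)$. The two kernels correspond to two symmetric measures
on directions,
\[
 \nu_1=\sum_{j=1}^m(\delta_{e_j}+\delta_{-e_j}),
 \qquad
 \nu_2=2c_0\cdot\operatorname{Law}(G).
\]
Let $\mu_q$ be the product of $\nu_q$ with Lebesgue measure on $(0,\infty)$.
Given a representation $z\colon\cX\to\R^m$, define its \emph{trace} at
$(g,t)\in\R^m\times(0,\infty)$ and its \emph{activation mass} by
\[
 T_z(g,t)=\{i\in[n]:\inner{g}{z(x_i)}\ge t\},
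 \qquad
 \widehat M_q(z)=\frac1n\sum_{i=1}^n\|z(x_i)\|_q.
\]

\begin{proposition}[Half-space identity]\label{prop:identity}
The kernel $K_q$ is positive semidefinite. For every $z$ and every sign vector
$\eps$,
\begin{equation}\label{eq:identity}
 \Bigl\|\sum_{i=1}^n\eps_i\Phi_q(z(x_i))\Bigr\|^2=\int\eps(T_z)^2\dd\mu_q,
 \qquad
 n\widehat M_q(z)=\int|T_z|\dd\mu_q.
\end{equation}
\end{proposition}

\begin{lemma}[Mean displacement of a random walk]\label{lem:walk}
Every $T\subseteq[n]$ satisfies $|T|\le2\bigl(\E|\eps(T)|\bigr)^2$.
\end{lemma}

The lemma is the classical equal-weight case of the sharp Khintchine inequality
\citep{Szarek}. We never need unequal weights, and a short induction suffices.
Appendices~\ref{pf:identity} and~\ref{pf:walk} contain the two proofs.

The Brownian-head class on $z$ and the empirical Rademacher complexity of a
class $\cF$ are
\[
 \cF^{(q)}_{z,B}=\bigl\{x\mapsto\inner{a}{\Phi_q(z(x))}:
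 a\in\cH_q,\ \|a\|\le B\bigr\},
 \qquad
 \Rad_S(\cF)=\frac1n\E\sup_{f\in\cF}\sum_{i=1}^n\eps_if(x_i).
\]
For a nonempty family $\cZ$ of maps $\cX\to\R^m$, put
$\cF^{(q)}_{\cZ,B}=\bigcup_{z\in\cZ}\cF^{(q)}_{z,B}$. Since
$\sup_{\|a\|\le B}\inner av=B\|v\|$,
\begin{equation}\label{eq:dual}
 \Rad_S(\cF^{(q)}_{\cZ,B})
 =\frac Bn\,\E\sup_{z\in\cZ}\Bigl\|\sum_{i=1}^n\eps_i\Phi_q(z(x_i))\Bigr\|.
\end{equation}
The case $\cZ=\{z\}$ of \eqref{eq:dual} and the next statement together form
Theorem~2.2 of \citet{MM}.

\begin{theorem}[Two-sided bound for one representation]\label{thm:fixed}
For every $z\colon\cX\to\R^m$,
\[
 B\sqrt{\frac{\widehat M_q(z)}{2n}}
 \le\Rad_S(\cF^{(q)}_{z,B})
 \le B\sqrt{\frac{\widehat M_q(z)}{n}}.
\]
For $n\ge2$ and any prescribed mass $M>0$, each bound is an equality for some
choice of the states $z(x_i)\in\R_+^m$.
\end{theorem}

The lower bound is Lemma~\ref{lem:walk} combined with the triangle inequality
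in $L^2(\mu_q)$; see Appendix~\ref{pf:fixed}. The next section does not depend
on this theorem.

\section{Same-Sample Selection without Quadratic Chaos}

We keep the hypotheses of \citet{MM}. The nonempty family $\cZ$ may be
uncountable and may depend on the sample and its labels, but not on $\eps$.
When $q=1$, all states $z(x_i)$ lie in $\R_+^m$. The trace families and their
complexities are
\begin{align*}
 \cT_1&=\{T_z(e_j,t):z\in\cZ,\ j\in[m],\ t>0\},\\
 \cT_2&=\{T_z(g,t):z\in\cZ,\ g\in\R^m,\ t>0\},
 \qquad
 \rho_q=\frac1n\E\max_{T\in\cT_q}|\eps(T)|.
\end{align*}
(The original definition of $\cT_2$ carries an additional sign, which is
absorbed by $g\mapsto-g$.) The scale parameters, assumed finite, are
\[
 \widehat M_q^*=\sup_{z\in\cZ}\widehat M_q(z),\qquad
 \widehat A_1=\sup_{z\in\cZ}\sum_{j=1}^m\max_{i\in[n]}z_j(x_i),\qquad
 \widehat W_2=c_0\,\E_G\sup_{z\in\cZ,\,i\in[n]}|\inner{G}{z(x_i)}|.
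\]
No measurability question arises: expectations over $\eps$ are finite averages,
and the supremum in $\widehat W_2$ is lower semicontinuous in $G$.

\paragraph{From an integral to a maximum.}
Set $\Lambda_1=\widehat A_1$ and $\Lambda_2=2\widehat W_2$. The number
$\Lambda_q$ bounds the $\mu_q$-measure of the set on which $T_z$ is nonempty.
Bounding each integrand in \eqref{eq:identity} by its maximum therefore gives
the following result; the details are in Appendix~\ref{pf:main}.

\begin{theorem}[Threshold control with explicit constants]\label{thm:main}
For $q\in\{1,2\}$,
\begin{equation}\label{eq:main}
 \Rad_S(\cF^{(q)}_{\cZ,B})
 \le B\sqrt{\Lambda_q}\,\rho_q
 \le B\Bigl[\frac{\widehat M_q^*}{n}+\Lambda_q\rho_q^2\Bigr]^{1/2}
 \le\sqrt3\,B\sqrt{\Lambda_q}\,\rho_q.
\end{equation}
\end{theorem}

With its second expression omitted, \eqref{eq:main} is Theorem~3.2 of
\citet{MM}, with constants
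\[
 (C_1,C_1')=(1,\sqrt3),\qquad (C_2,C_2')=(2,\sqrt6).
\]
Here $C_q$ multiplies $\widehat A_1\rho_1^2$ or $\widehat W_2\rho_2^2$ inside
the bracket, and $C_q'$ multiplies $B\widehat A_1^{1/2}\rho_1$ or
$B\widehat W_2^{1/2}\rho_2$ at the end. The original proof gives $(4,\sqrt6)$
and $(8,\sqrt{12})$ when it is run with the optimal Kahane--Khintchine constant
$\sqrt2$ of \citet{LO}.

The first inequality in \eqref{eq:main} improves on both original complexity
bounds, and its proof uses no probabilistic estimate. Lemma~\ref{lem:walk}
enters only in the last inequality, which compares those two bounds with each
other. Some form of the lemma is unavoidable there: for $q=m=1$ and the single
representation $z\equiv1$, the last inequality is exactly
$n\le2(\E|\eps([n])|)^2$.

\paragraph{Sharpness of the constants and rates.}
Scalar families show that the comparison with the maximum loses nothing in the
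worst case.

\begin{proposition}[Optimal selection constants]\label{prop:sharp}
Let $q\in\{1,2\}$ and $0\le\theta<1$. For every sufficiently large even $n$ and
every sample of $n$ distinct points, there is a finite family of scalar
representations such that
\[
 \Rad_S(\cF^{(q)}_{\cZ,B})
 >B\bigl[\widehat M_q^*/n+\theta\Lambda_q\rho_q^2\bigr]^{1/2}.
\]
Hence neither $C_1=1$ nor $C_2=2$ can be lowered.
\end{proposition}

\begin{corollary}[Finite-trace and VC rates]\label{cor:rates}
Let $A>0$, and let $2\le N\le2^n$ and $1\le V\le n$ be integers. Assume
$\widehat A_1\le A$ if $q=1$, and $\widehat W_2\le A$ if $q=2$. Then
\[
 \Rad_S(\cF^{(q)}_{\cZ,B})\lesssim
 \begin{cases}
  B\sqrt{A\log N/n}&\text{if }|\cT_q|\le N,\\
  B\sqrt{AV/n}&\text{if }\operatorname{VCdim}(\cT_q)\le V.
 \end{cases}
\]
If the $x_i$ are distinct points of $\R^d$, finite families of scalar
one-hidden-layer ReLU networks attain each bound up to a universal factor.
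\end{corollary}

The corollary is Theorem~3.3 of \citet{MM}; the truncation at $1$ in that
statement is inactive in the given ranges of $N$ and $V$. Both results are
proved in Appendix~\ref{pf:sharp}.

\section{Limitations and Conclusion}

The selection bound for Brownian heads is the average of a deterministic
inequality between an integral and a maximum. Seen this way, it needs no chaos
estimate, carries no activation-mass term, and has optimal constants.

Like the original theorem, the result concerns empirical complexity for a given
family. It does not by itself give a population guarantee when that family
depends on the sample. Our optimality claim covers $C_1$ and $C_2$, and we make
none for $C_1'$ and $C_2'$. The passage from Theorem~\ref{thm:main} to
Corollary~\ref{cor:rates} is included for completeness and is not simpler than
the original one.

\section*{AI Use Statement}
This note was written by an AI system. Its proofs have not been checked by a
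proof assistant, and none relies on computation.

\appendix
\section{Proofs of the Main Results}

The proofs appear in the order of the statements. Only the proof of
Corollary~\ref{cor:rates} quotes results from the literature.

\subsection{Proof of Proposition~\ref{prop:identity}}\label{pf:identity}

\begin{proof}
For real $\alpha$ and $\beta$,
\[
 \tfrac12\bigl(|\alpha|+|\beta|-|\alpha-\beta|\bigr)
 =(\alpha\wedge\beta)_++\bigl((-\alpha)\wedge(-\beta)\bigr)_+,
\]
because both sides equal $|\alpha|\wedge|\beta|$ if $\alpha\beta>0$ and vanish
otherwise. Put $\alpha=\inner gu$ and $\beta=\inner gv$, and integrate against
$\nu_q$. We have $\int|\inner gw|\dd\nu_q(g)=2\|w\|_q$; for $q=2$ this is
$\E|\inner Gw|=\|w\|_2/c_0$. So the left side integrates to $2K_q(u,v)$. The
two terms on the right have equal integrals, since $\nu_q$ is symmetric. Hence
\[
 K_q(u,v)=\int\bigl(\inner gu\wedge\inner gv\bigr)_+\dd\nu_q(g)
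 =\int\mathbf 1_{\{\inner gu\ge t\}}\mathbf 1_{\{\inner gv\ge t\}}
 \dd\mu_q(g,t).
\]
This is an inner product in $L^2(\mu_q)$, so $K_q$ is positive semidefinite.
Now take $u=z(x_i)$ and $v=z(x_j)$. Multiplying by $\eps_i\eps_j$ and summing
over all $i,j$ gives the first identity in \eqref{eq:identity}. Summing over
$i=j$ gives the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walk}}\label{pf:walk}

\begin{proof}
Let $(Y_k)$ be the partial sums of independent uniform signs, and let
$y_k=\E|Y_k|$. We show that $2y_k^2\ge k$. This holds for $k\le2$, as
$y_1=y_2=1$. For odd $k\ge3$, the integer $Y_k$ is nonzero, so
$|Y_{k\pm1}|=Y_{k\pm1}\sgn Y_k$. Taking expectations gives $y_{k+1}=y_k$ by
independence of the next sign, and $y_{k-1}=\frac{k-1}{k}y_k$ by
exchangeability of the first $k$ signs. Thus $2y_{k-1}^2\ge k-1$ implies
$2y_{k+1}^2=2y_k^2\ge k^2/(k-1)\ge k+1$, which completes the induction.
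\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{pf:fixed}

\begin{proof}
By \eqref{eq:identity} and \eqref{eq:dual}, the complexity is
$\frac Bn\E\|\eps(T_z)\|_{L^2(\mu_q)}$. Apply in turn Lemma~\ref{lem:walk}, the
triangle inequality, and Jensen's inequality with $\E\,\eps(T)^2=|T|$:
\[
 \Bigl(\frac12\int|T_z|\dd\mu_q\Bigr)^{1/2}
 \le\bigl\|\,\E|\eps(T_z)|\,\bigr\|_{L^2(\mu_q)}
 \le\E\|\eps(T_z)\|_{L^2(\mu_q)}
 \le\Bigl(\int|T_z|\dd\mu_q\Bigr)^{1/2}.
\]
The integral equals $n\widehat M_q(z)$, which proves both bounds. The equality
cases are those of \citet{MM}. The states $(nMe_1,0,\dots,0)$ give the constant
norm $\sqrt{nM}$. The states $(\frac{nM}2e_1,\frac{nM}2e_1,0,\dots,0)$ give the
norm $|\eps_1+\eps_2|\sqrt{nM/2}$, whose mean is $\sqrt{nM/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Fix $z\in\cZ$. The trace $T_z(g,t)$ is nonempty exactly when
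$t\le\max_i\inner{g}{z(x_i)}$, so
\[
 \mu_q\{T_z\ne\varnothing\}
 =\int\max_i\inner{g}{z(x_i)}_+\dd\nu_q(g)\le\Lambda_q.
\]
Moreover, $T_z\in\cT_q$ almost everywhere on this set. Both claims are read off
from the definitions: for $q=1$, nonnegativity leaves only the directions
$e_j$, and for $q=2$ we use $\alpha_+\le|\alpha|$.

The first identity in \eqref{eq:identity} now gives, for every $\eps$,
\[
 \Bigl\|\sum_{i=1}^n\eps_i\Phi_q(z(x_i))\Bigr\|
 =\Bigl(\int\eps(T_z)^2\dd\mu_q\Bigr)^{1/2}
 \le\sqrt{\Lambda_q}\,\max_{T\in\cT_q}|\eps(T)|.
\]
The right side does not depend on $z$ and has mean $\sqrt{\Lambda_q}\,n\rho_q$.
By \eqref{eq:dual}, this proves the first inequality in \eqref{eq:main}. The
second is trivial. For the third, the other identity in \eqref{eq:identity} and
Lemma~\ref{lem:walk} give
\[
 n\widehat M_q(z)\le\Lambda_q\max_{T\in\cT_q}|T|
 \le2\Lambda_q\max_{T\in\cT_q}\bigl(\E|\eps(T)|\bigr)^2
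 \le2\Lambda_q(n\rho_q)^2,
\]
so $\widehat M_q^*/n\le2\Lambda_q\rho_q^2$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:sharp} and
Corollary~\ref{cor:rates}}\label{pf:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For each $U\subseteq[n]$ of size $n/2$, let $z_U(x_i)=1$ for $i\in U$. For
$i\notin U$, let $z_U(x_i)=0$ if $q=1$ and $z_U(x_i)=-1$ if $q=2$. The family
for $q=1$ appears in Section~3 of \citet{MM}. In both cases $\Lambda_q=q$,
$\widehat M_q^*\le1$, and $\cT_q$ consists of $\varnothing$ and all sets of size
$n/2$. Every sign vector is constant on some such set $U$, so $\rho_q=1/2$.

For this $U$ and $q=1$, the norm in \eqref{eq:dual} is $|\eps(U)|=n/2$. For
$q=2$, the features $\Phi_2(1)$ and $\Phi_2(-1)$ are orthonormal, so the norm
is
\[
 \bigl(\eps(U)^2+\eps(U^c)^2\bigr)^{1/2}
 \ge\frac{|\eps(U)|+|\eps(U^c)|}{\sqrt2}
 \ge\frac{n-|\eps([n])|}{\sqrt2}.
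\]
Since $\E|\eps([n])|\le\sqrt n$, in both cases
$\Rad_S(\cF^{(q)}_{\cZ,B})\ge\frac12B\sqrt q\,(1-n^{-1/2})$. For large $n$ this
exceeds $B(1/n+\theta q/4)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We use two standard estimates for a nonempty family $\cT\subseteq2^{[n]}$. The
quantity $\E\max_{T\in\cT}|\eps(T)|$ is at most $\sqrt{2n\log(2|\cT|)}$
\citep{Massart}. It is also at most a universal multiple of $\sqrt{nV}$ if
$\cT$ has VC dimension at most $V$, where $V\ge1$ (\citealp{Dudley}; see the
proof of Theorem~8.3.23 in \citealp{Vershynin}). Inserting them into
\eqref{eq:main}, with $\Lambda_q\le2A$, gives the upper bounds.

For the lower bounds we follow the block construction of \citet{MM}. Let
$k=\lfloor\log_2N\rfloor\ge\frac12\log_2N$ or $k=V$, and choose disjoint sets
$I_1,\dots,I_k\subseteq[n]$ of size $b=\lfloor n/k\rfloor\ge n/(2k)$. For each
of their $2^k$ unions $U$, put $z_U(x_i)=A\mathbf 1_{\{i\in U\}}$. Then
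$\widehat A_1=\widehat W_2=A$, and $\cT_q$ is the family of these unions, which
has VC dimension $k$. By \eqref{eq:dual}, symmetry and Lemma~\ref{lem:walk},
\[
 \Rad_S(\cF^{(q)}_{\cZ,B})
 =\frac{B\sqrt A}{n}\,\E\max_U|\eps(U)|
 \ge\frac{B\sqrt A}{n}\sum_{r=1}^k\E\,\eps(I_r)_+
 \ge\frac{B\sqrt A}{n}\cdot\frac k2\sqrt{\frac b2}
 \ge\frac B4\sqrt{\frac{Ak}{n}}.
\]
To realize $z_U$ by a network, choose $w\in\R^d$ for which the numbers
$\inner w{x_i}$ are distinct. Interpolate the required values linearly between
these knots and extend by constants. The result is a constant plus a linear
combination of the $n$ ReLU units $x\mapsto\inner{w}{x-x_i}_+$.
\end{proof}

\end{document}
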